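\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\supp}{\operatorname{supp}}

\title{Bottleneck Sets and Redundant Upper Bounds:\\
A Short Proof of the Level-Two Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Ameur and Maddaloni associated a hierarchy of bottleneck families with a
linear objective on a truncated cone $P=K\cap[0,1]^E$. They proved that, under
upper-box-integrality and the integer decomposition property, every level from
the second on consists of the sets carrying an optimal dual solution. We give
a short primal proof, by showing that $J$ is a bottleneck exactly when the
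upper bounds outside $J$ can be deleted without changing the optimum. The
hypotheses are used on one box and for two summands only, and neither can be
omitted. We also give short proofs of their support-transversal, sandwich,
co-NP-completeness and dual-core theorems. Hardness extends to every fixed
level $\ell\ge2$, and the dual-core theorem becomes a formula for the largest
optimal multiplier of each coordinate.
\end{abstract}

\section{Introduction}

We ask which upper bounds can be deleted from a linear program over a
truncated cone without changing its value. This question leads to a short
proof of the level-two collapse theorem of Ben-Ameur and Maddaloni~\cite{BM}.

Fix a finite set $E$ with $|E|\ge2$, a closed convex cone
$K\subseteq\mathbb R_+^E$ and a vector $c\in\mathbb R^E$. Put
$P=K\cap[0,1]^E$, and suppose that $\alpha=\max\{c^\top x:x\in P\}$ is
positive. Write $F$ for the set of maximizers and
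$I=\bigcap_{y\in F}\supp(y)$ for their common support. We say that points
$z^1,\ldots,z^\ell\in P$ \emph{cover} $J\subseteq E$ if every $e\in J$ is a
zero coordinate of at least one of them. The \emph{bottleneck family}
$\mathcal B_\ell$ of \cite{BM} consists of the sets $J$ for which
\[
z^1,\ldots,z^\ell\text{ cover }J
\quad\Longrightarrow\quad
\sum_{i=1}^\ell c^\top z^i\le(\ell-1)\alpha .
\]
Let $\mathcal B_\infty=\bigcap_{\ell\ge1}\mathcal B_\ell$, and let
$\mathcal D_\ell$ be the family of inclusion-minimal members of
$\mathcal B_\ell$.

The collapse theorem \cite[Theorem~4.2]{BM} assumes that $K$ is
upper-box-integer and that $P$ has the integer decomposition property. It
states that, for $\ell\ge2$, a set lies in $\mathcal B_\ell$ if and only if it
contains the support of an optimal dual solution. The proof in \cite{BM}, the
only earlier one we know, has three stages. The bottleneck condition is
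written as a mixed-integer program on $\ell$ copies of $P$. A lemma shows that
this program has the same value as an aggregated linear program depending on
$\ell$. The dual of the aggregated program is then compared with the original
dual.

We replace these stages by one condition in which $\ell$ does not appear:
\emph{deleting the upper bounds outside $J$ does not increase the optimum}.
This condition is local. If the deletion allows an improvement, then it allows
one arbitrarily close to an optimal point, and hence inside $2P$. This is why
two points always suffice. The equality of the levels is thus obtained without
duality, which serves only to restate the condition in terms of multipliers.
We keep one idea from \cite[Lemma~4.1]{BM}, namely to decompose an integer
point of a box section of $K$, and we need it only for two summands. The whole
argument is the proof of Theorem~\ref{th:collapse}. It can be read directly
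after the duality statements \eqref{eq:dual} and \eqref{eq:carriers}, and
depends on no other result of this note.

Several other theorems of \cite{BM} also have short proofs. One inequality
yields both the support-transversal theorem and its higher-order form.
Hypergraph colouring replaces the two-commodity flow construction in the
hardness proof. A change of one objective coefficient replaces the
Goldman--Tucker theorem~\cite{GT} in the dual description of $I$. We do not
revisit the results on semilattice breadth or fixed-parameter tractability.

Section~2 recalls duality and treats arbitrary cones, and Section~3 deals with
polyhedral cones. The collapse and dual-core theorems are proved in Section~4.
Section~5 shows that both hypotheses of the collapse are needed, and Section~6
contains final comments.

\section{General conic case}

For $J\subseteq E$, keep only the upper bounds indexed by $J$:
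\[
K_J=\{x\in K:x_e\le1\text{ for all }e\in J\},
\qquad
\alpha_J=\sup\{c^\top x:x\in K_J\}.
\]
Since $P=K_E\subseteq K_J$, we have $\alpha_J\ge\alpha$. Let
$K^*=\{s:s^\top x\ge0\text{ for all }x\in K\}$. We use strong duality in the
following form, valid for every objective $c$:
\begin{equation}\label{eq:dual}
\alpha_J=\min\{\mathbf1^\top u:u\ge0,\ u-c\in K^*,\ \supp(u)\subseteq J\}.
\end{equation}
The minimum is attained when $\alpha_J$ is finite, and there is no feasible
$u$ otherwise. For polyhedral $K$, the only case needed in Sections~3--5, this
is linear-programming duality \cite[Chapter~7]{Schrijver}. In general it is
Lagrange duality under Slater's condition \cite[Theorem~28.2]{Rockafellar}.
That condition holds because a small positive multiple of a relative interior
point of $K$ satisfies all the upper bounds strictly.

For $J=E$, the right side of \eqref{eq:dual} is the dual of the original
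problem. Let $\mathcal U\ne\emptyset$ be its set of optimal solutions. As in
\cite{BM}, let $\mathfrak F$ (respectively $\mathfrak O$) be the family of
sets containing the support of a feasible (respectively optimal) solution of
this dual. Then \eqref{eq:dual} says that
\begin{equation}\label{eq:carriers}
J\in\mathfrak F\iff\alpha_J<\infty,
\qquad\qquad
J\in\mathfrak O\iff\alpha_J=\alpha .
\end{equation}

The \emph{deficit} of $z\in P$ is $\delta(z)=\alpha-c^\top z\ge0$, and the
\emph{cost} of a cover is the sum of its deficits. Thus $J\in\mathcal B_\ell$
means that every cover of $J$ by $\ell$ points costs at least $\alpha$. The
next statement contains \cite[Proposition~2.1, Corollary~2.2 and
Theorem~2.4]{BM}.

\begin{theorem}[Support transversal]\label{th:transversal}
We have $I\in\mathfrak O\subseteq\mathcal B_\infty$. In particular, $I$ meets
the support of every $z\in K$ with $c^\top z>0$.
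\end{theorem}

\begin{proof}
For $u\in\mathcal U$ and $z\in P$,
\begin{equation}\label{eq:price}
\sum_{e:\,z_e=0}u_e\;\le\;u^\top(\mathbf1-z)\;\le\;\alpha-c^\top z
\;=\;\delta(z).
\end{equation}
Taking $z\in F$ gives $\supp(u)\subseteq I$, so $I\in\mathfrak O$. Summing
\eqref{eq:price} over a cover of any $J\supseteq\supp(u)$ shows that the cover
costs at least $\mathbf1^\top u=\alpha$. Hence
$\mathfrak O\subseteq\mathcal B_\infty$. After scaling $z$ into $P$, the last
assertion is the statement $I\in\mathcal B_1$.
\end{proof}

The summed estimate appears for polyhedral cones in \cite[Theorem~3.1]{BM}.
Using it for every cone removes the need for the two averaging arguments in
\cite[Proposition~2.1 and Theorem~2.4]{BM}. For directed cycles, the support
of a dual optimum was already used as a transversal by Bowler et
al.~\cite{Bowler}. For completeness we also record finite stabilization, with
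the argument of \cite[Proposition~2.6 and Theorem~2.7]{BM}.

\begin{proposition}
We have $\mathcal B_1\supseteq\mathcal B_2\supseteq\cdots$ and
$\mathcal B_{|E|-1}=\mathcal B_\infty$.
\end{proposition}

\begin{proof}
Optimal points can be added to a cover at no cost, so ``$\ell$ points'' may be
read as ``at most $\ell$ points''. This gives the inclusions. Every cover of a
set $J\ne E$ has a subcover with at most $|E|-1$ points and no larger cost.
Finally, $E\in\mathcal B_\infty$ by Theorem~\ref{th:transversal}.
\end{proof}

\section{Polyhedral cones: dual carriers and complexity}

From now on, $K$ is rational and polyhedral.

\subsection{Dual carriers}

\begin{theorem}[Sandwich {\cite[Theorem~3.1]{BM}}]
We have
$\mathfrak O\subseteq\mathcal B_\infty\subseteq\mathcal B_1=\mathfrak F$.
\end{theorem}

\begin{proof}
Only the equality remains to be shown. A feasible linear maximization problem
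is bounded if and only if its objective is nonpositive on the recession cone.
The recession cone of $K_J$ is $\{x\in K:x_e=0\text{ for all }e\in J\}$. By
scaling, $c$ is nonpositive on it exactly when $J\in\mathcal B_1$. Now apply
\eqref{eq:carriers}.
\end{proof}

\subsection{Recognition and hypergraph colouring}

A set of vertices of a hypergraph is \emph{independent} if it contains no
edge. The hypergraph is \emph{$\ell$-colourable} if its vertex set is a union
of $\ell$ independent sets. Deciding this is NP-complete for $\ell=2$
\cite{Lovasz}, and for each fixed $\ell\ge3$ even for graphs
\cite[Problem~GT4]{GJ}. The case $\ell=2$ of the next theorem is
\cite[Theorem~3.7]{BM}.

\begin{theorem}[Hardness at every level]
Fix $\ell\ge2$. Given $K$ by rational linear inequalities, a rational $c$ and
a set $J$, it is co-NP-complete to decide whether $J\in\mathcal B_\ell$. This
holds even if $c$ is a unit vector, $\alpha=1$, and $K$ is given by
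homogeneous equations and nonnegativity constraints.
\end{theorem}

\begin{proof}
The zero sets of a cover of cost less than $\alpha$ certify that
$J\notin\mathcal B_\ell$, since $\alpha$ and the least deficit of a point
vanishing on a given set are values of linear programs. So the problem is in
co-NP.

Given a hypergraph $(V,\mathcal S)$ with nonempty edges, maximize $t$ over the
truncation of
\[
K=\Bigl\{(t,x,s)\in\mathbb R_+\times\mathbb R_+^V\times\mathbb R_+^{\mathcal S}:
\sum_{v\in S}x_v=t+|S|\,s_S\text{ for all }S\in\mathcal S\Bigr\}.
\]
If a point with $t>0$ vanishes on $W\subseteq V$, then $W$ is independent.
Conversely, if $W$ is independent, then $t=1$, $x=\chi_{V\setminus W}$ and
$s_S=(|S\setminus W|-1)/|S|$ define a point of $P$ vanishing on $W$. Taking
$W=\emptyset$ shows that $\alpha=1$. An $\ell$-colouring therefore gives a
cover of $V$ by $\ell$ points at cost $0$. In the other direction, all points
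of a cover of cost less than $1$ have $t>0$, so their zero sets give a
colouring. Hence $V\notin\mathcal B_\ell$ if and only if the hypergraph is
$\ell$-colourable.
\end{proof}

\section{Integral truncated cones}

The cone $K$ is \emph{upper-box-integer} if the polytope $K\cap[0,b]$ has
integer vertices for all $b\in\mathbb Z_+^E$. The polytope $P$ has the
\emph{integer decomposition property} (IDP) if, for all integers $k\ge1$, each
integer point of $kP$ is a sum of $k$ integer points of $P$. The following is
\cite[Theorem~4.2]{BM}, with condition (b) added and with $c$ allowed to be
real.

\begin{theorem}[Level-two collapse]\label{th:collapse}
Suppose that $K$ is upper-box-integer and that $P$ has the IDP. For every
$\ell\ge2$ and every $J\subseteq E$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $J\in\mathcal B_\ell$;
\item[\rm(b)] $c^\top x\le\alpha$ for every $x\in K_J$;
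\item[\rm(c)] some optimal solution of
$\min\{\mathbf1^\top u:u\ge0,\ u-c\in K^*\}$ has its support in $J$.
\end{itemize}
Hence $\mathcal B_2=\mathcal B_3=\cdots=\mathcal B_\infty=\mathfrak O$, and
$\mathcal D_2=\mathcal D_3=\cdots=\mathcal D_\infty$ consists of the
inclusion-minimal supports of optimal dual solutions.
\end{theorem}

\begin{proof}
Assume (b). If $z^1,\ldots,z^\ell$ cover $J$, then
$\frac1{\ell-1}\sum_i z^i\in K_J$, which gives (a).

Assume that (b) fails at $x\in K_J$, and take $y\in F$. For small
$\varepsilon>0$, the point $(1-\varepsilon)y+\varepsilon x$ lies in
$K_J\cap[0,2]^E$ and has value greater than $\alpha$. This polytope is
integral by upper-box-integrality, so it contains an integer point $w$ with
$c^\top w>\alpha$. As $w\in2P$, the IDP gives $w=z^1+z^2$ with binary
$z^1,z^2\in P$. These two points cover $J$, because $w_e\le1$ on $J$. Together
with $\ell-2$ copies of $y$ they have total value greater than
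$(\ell-1)\alpha$, so (a) fails.

Conditions (b) and (c) are equivalent by \eqref{eq:carriers}. The last
sentence follows because $\mathcal B_2\subseteq\mathcal B_1$, as one sees by
adding an optimal point to a one-point cover.
\end{proof}

\begin{remark}\label{rem:weak}
For a given $J$, the proof needs only that every vertex of $K_J\cap[0,2]^E$ be
a sum of two points of $P$ that cover $J$. Whatever the level $\ell$, it uses
no bound larger than $2$ and no decomposition into more than two summands.
\end{remark}

We turn to the dual description of $I$ in \cite[Theorem~4.4]{BM}. For $e\in E$,
let
\[
\delta_e=\min\{\delta(z):z\in P,\ z_e=0\}
\]
be the loss caused by forbidding $e$. The minimum is attained, so $e\in I$ if
and only if $\delta_e>0$.

\begin{theorem}[Dual core]\label{th:core}
If $P$ is integral, then $\max_{u\in\mathcal U}u_e=\delta_e$ for every
$e\in E$. In particular, $I=\bigcup_{u\in\mathcal U}\supp(u)$.
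\end{theorem}

\begin{proof}
By \eqref{eq:price}, $u_e\le\delta_e$ for all $u\in\mathcal U$. Let $\chi_e$
be the unit vector of $e$, and put $c'=c-\delta_e\chi_e$. Every vertex $z$ of
$P$ satisfies $(c')^\top z\le\alpha-\delta_e$, by the definition of $\alpha$
if $z_e=1$ and by that of $\delta_e$ if $z_e=0$. Applying \eqref{eq:dual} to
$c'$ with $J=E$ gives $u'\ge0$ with $u'-c'\in K^*$ and
$\mathbf1^\top u'\le\alpha-\delta_e$. The vector $u=u'+\delta_e\chi_e$
satisfies $u-c=u'-c'$ and $\mathbf1^\top u\le\alpha$. Hence $u\in\mathcal U$
and $u_e\ge\delta_e$.
\end{proof}

For assignment games, this formula is the theorem of Demange~\cite{Demange}
and Leonard~\cite{Leonard} that a player's largest core payoff equals that
player's marginal contribution. In the same setting, Vazirani
\cite[Theorem~6]{Vazirani} derives the description of $I$ from strict
complementarity.

\section{Combinatorial examples}

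The proof of Theorem~\ref{th:collapse} invokes each hypothesis once. We check
that neither can be omitted. In both examples, $E=\{0,1,2,3\}$ and
$J=\{1,2,3\}$.

\subsection{Integer decomposition alone}

Take the cone generated by the vectors $r^j=\mathbf1-\chi_j$, $j\in J$, with
$c=\chi_0$ and $\alpha=1$. This is the case $m=3$ of
\cite[Corollary~3.6]{BM}. Every $x\in K$ equals $\sum_j(x_0-x_j)r^j$, where
the coefficients are nonnegative and sum to $x_0$. An integer point of $kP$ is
therefore a sum of at most $k$ generators, so $P$ has the IDP.

A nonzero point of $K$ vanishes on at most one element of $J$. Hence a cover
of $J$ by two points includes the origin and costs at least $1$. The three
generators, however, cover $J$ at cost $0$. Thus
$J\in\mathcal B_2\setminus\mathcal B_3$.

\subsection{Upper-box-integrality alone: a balanced hypergraph}

Let $K=\{M\lambda:\lambda\in\mathbb R_+^4\}$, where
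\[
M=\begin{pmatrix}1&1&1&1\\1&0&0&1\\0&1&0&1\\0&0&1&1\end{pmatrix}
\]
is the familiar balanced matrix that is not totally unimodular. (See
\cite{CGR} for a discussion of box-integrality and the IDP.) We have
$|\det M|=2$, and all proper minors of $M$ lie in $\{0,\pm1\}$. Let
$b\in\mathbb Z_+^E$. A vertex of $K\cap[0,b]$ has the form $M\lambda$, where
the nonzero entries of $\lambda$ solve a nonsingular square subsystem of
$M\lambda=b$. If this subsystem is proper, then $\lambda$ is integral.
Otherwise the vertex is $b$. So $K$ is upper-box-integer.

Take $c=\mathbf1$, so that $\alpha=4$. A point $z=M\lambda\in P$ with a zero
in $J$ has $\lambda_4=0$, and hence $\delta(z)=4-2z_0\ge2$. Only the origin,
whose deficit is $4$, vanishes on all of $J$. Every cover of $J$ therefore
costs at least $4$. On the other hand, $(3,1,1,1)\in K_J$ has value $6$. Thus
$J\in\mathcal B_\infty\setminus\mathfrak O$. In particular, the dual
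description of bottlenecks obtained for interval hypergraphs in
\cite[Section~5.4]{BM} does not extend to all balanced hypergraphs.

\section{Concluding remarks}

For every closed convex cone, a set carries an optimal multiplier exactly when
the other upper bounds can be deleted without changing the optimum, and this
can be tested inside $2P$. The integrality assumptions serve only to turn an
improving point of $2P$ into two points that cover the set.

The example of Section~5.2 separates $\mathcal B_\infty$ from $\mathfrak O$,
but we have not separated $\mathcal B_2$ from $\mathcal B_\infty$ for an
upper-box-integer cone. We leave open whether upper-box-integrality alone
forces these two families to coincide.

\end{document}
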